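\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsmath}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{definition}{{\bf Definition}}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}}
\newcommand{\SA}{{\mathcal A}}
\newcommand{\SD}{{\mathcal D}}
\newcommand{\SH}{{\mathcal H}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bo}{\boldsymbol{0}}

\begin{document}

\title{Equilibrium of the Multi-dimensional\\ Network Security Game:\\
{\huge One elementary proof for two breaching models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the game of Xu and Lui in which an attacker and a defender spread limited resources over several targets. Their main theorem asserts a unique Nash equilibrium (NE) for the product-form breaching model with strictly concave efficiencies, and for the proportion-form model with concave efficiencies. We give one short proof for both models, using only convexity and compactness. It needs no fixed-point theorem, no minimax theorem and no derivative, and it covers the discontinuity of the proportion-form model at zero. We show that an NE exists for all non-negative resource prices, and that it is unique when the two prices are both positive or both zero. When exactly one price is zero, the asserted uniqueness can fail, and we determine exactly when it does. The theorem is thereby proved in every case in which it is true.
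\end{abstract}

\section{{\bf Introduction}}

\IEEEPARstart{A}{n} attacker on a network usually has many targets to choose from, and neither he nor the defender can afford unlimited effort on all of them. Xu and Lui \cite{xului} describe this conflict by a non-zero sum game with budgets and linear costs. The probability of breaching a target takes either a \emph{product form} or a \emph{proportion form}. Their main result \cite[Theorem 2]{xului} is the existence and uniqueness of the NE, on which their algorithms and their study of resource limits for these two models are built.

The proof in \cite{xului} computes a matrix of second derivatives for each model and invokes Rosen's theorems on concave games \cite{rosen}. These rest in turn on Kakutani's fixed-point theorem and the Kuhn--Tucker conditions. Moreover, the hypotheses being checked break down on targets that receive no resources. We therefore ask two questions: \emph{1) Can the theorem be proved from first principles, by one argument for both models? 2) Can the behavior at zero change the conclusion?}

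Both answers are yes. Our only tool is the total gain that the two players obtain from unilateral deviations, which in this game is an antisymmetric function. Minimizing a sum of squares gives a profile at which no deviation \emph{with positive coordinates} has a positive total gain. Such deviations never meet the discontinuity, and concavity then disposes of all other deviations in one line. Uniqueness comes from the same antisymmetry. The gain function \cite{nikaidoisoda}, the sum of squares \cite{brown,nikaido} and the uniqueness argument are classical. What we add is their arrangement into a complete proof for this game. Our contributions are as follows.

- We prove existence for both models at once, for any non-negative prices and any value in $[0,1]$ assigned to the ratio $0/0$.

- We prove uniqueness when the prices are both positive or both zero. Neither proof differentiates anything or quotes an equilibrium theorem.

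- When exactly one price is zero, we give a necessary and sufficient condition for uniqueness.

Section \ref{sec:model} states the game and the main theorem. Section \ref{sec:nash} presents the three lemmas behind it. Section \ref{sec:free} deals with free resources. Section \ref{sec:related} discusses earlier work, and Section \ref{sec:conclusion} sums up. The proofs are collected in the supplement.

\section{{\bf Game Model and Basic Properties}}
\label{sec:model}

In this section, we explain what a proof has to overcome, and then state the model and the result.

\subsection{Motivation}

Three features of the game obstruct a direct appeal to the standard theorems. We use the notation of the next subsection.

\textit{First, the proportion-form utilities are discontinuous.} The ratio $f(x_i)/(f(x_i)+g(y_i))$ equals $1$ on one half-axis and $0$ on the other. Rosen's existence theorem requires continuous utilities, so it does not apply as it stands.

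\textit{Second, a zero-sum reformulation does not remove the discontinuity.} Sion's minimax theorem \cite{sion} asks for upper semicontinuity in the attacker's variable and lower semicontinuity in the defender's. The former forces $0/0=1$ and the latter forces $0/0=0$.

\textit{Third, strict concavity is lost at zero.} In both models, the defender's utility is linear in $y_i>0$ when $x_i=0$. Hence the matrix used in \cite{xului} is not negative definite there, even for smooth efficiencies.

\subsection{Models}

An attacker $\SA$ and a defender $\SD$ compete on targets $B_1,\dots,B_N$ with weights $w_i>0$. They choose non-negative vectors $\bx$ and $\by$ subject to $\sum_i x_i\le X_\SA$ and $\sum_i y_i\le Y_\SD$, where $0<X_\SA,Y_\SD<\infty$. The set $\SH$ of feasible profiles $(\bx,\by)$ is compact and convex. We call a profile \emph{positive} if all its $2N$ coordinates are positive. With resource prices $c,\hat c\ge0$, the utilities are
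\begin{align*}
U_\SA(\bx,\by)&=\sum\nolimits_i w_i\,p(x_i,y_i)-c\sum\nolimits_i x_i,\\
U_\SD(\bx,\by)&=-\sum\nolimits_i w_i\,p(x_i,y_i)-\hat c\sum\nolimits_i y_i.
\end{align*}
The breaching probability $p$ is built from efficiencies $f,g:[0,\infty)\to[0,\infty)$ that are continuous, strictly increasing and concave, with $f(0)=g(0)=0$.
\begin{itemize}
\item \textit{Product-form model:} $p(x,y)=f(x)(1-g(y))$, where $f$ and $g$ are strictly concave and at most $1$.
\item \textit{Proportion-form model:} $p(x,y)=\frac{f(x)}{f(x)+g(y)}$ for $(x,y)\ne(0,0)$, and $p(0,0)=\theta$.
\end{itemize}
The value $\theta$ is left unspecified in \cite{xului}, so we allow any $\theta\in[0,1]$. The differentiability assumed there is not needed. We write $\mathbf G$ for the game under either model.

\begin{definition}
A profile $(\bx,\by)\in\SH$ is an NE if $\bx$ is a best response to $\by$ and $\by$ is a best response to $\bx$, that is, each maximizes its owner's utility over his feasible allocations.
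\end{definition}

\begin{theorem}\label{thm:main}
\textit{(Existence and Uniqueness)} Under either breaching model, $\mathbf G$ has an NE. It is unique if $c,\hat c>0$ or if $c=\hat c=0$. More precisely, two distinct NEs can occur only in the following cases:
\begin{itemize}
\item[i)] $\hat c=0<c$, and both NEs have $\bx=\bo$;
\item[ii)] the model is the proportion form, $c=0<\hat c$, and both NEs have $\by=\bo$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 1:} The statement in \cite{xului} lists no exception. That paper introduces resources as costly, but its model also admits a zero price. Section \ref{sec:free} shows that cases i) and ii) do occur, so no proof can remove them.

\section{{\bf Nash Equilibrium for Both Models}}
\label{sec:nash}

In this section, we isolate the one fact about $p$ that matters, and state the lemmas that yield Theorem \ref{thm:main}.

\subsection{Shares of a Target}

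Call $p(x_i,y_i)$ the attacker's \emph{share} of $B_i$, and $1-p(x_i,y_i)$ the defender's share. Up to a constant, a player's utility is the weighted sum of his shares minus his cost. Fix the opponent's allocation. As a function of the player's own resource, each share is of one of two types.
\begin{itemize}
\item \textit{Flat:} it is constant on $(0,\infty)$ and no larger at $0$. This happens for $\SD$ when $x_i=0$, and for $\SA$ when $y_i=0$ in the proportion-form model.
\item \textit{Responsive:} it is strictly increasing and strictly concave on $[0,\infty)$. This happens in all other cases.
\end{itemize}
For the product form this is immediate, since a strictly increasing $g\le1$ satisfies $g<1$. For the proportion form, a player's share is $r/(r+k)$, where $r$ is his efficiency and $k$ is the opponent's. If $k>0$, this is strictly increasing and strictly concave in $r$, and hence in his resource. If $k=0$, the share equals $1$ for every $r>0$.

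Shares of both types are concave. Thus each utility is concave in its owner's allocation, boundary included.

\subsection{Existence of NE}

For profiles $z=(\bx,\by)$ and $s=(\bu,\bv)$ in $\SH$, define the total gain from unilateral deviations by
\begin{align}
\Phi(z,s)={}&\big[U_\SA(\bu,\by)-U_\SA(\bx,\by)\big]\nonumber\\
&+\big[U_\SD(\bx,\bv)-U_\SD(\bx,\by)\big].\label{eq:gain}
\end{align}
Since we may take $\bu=\bx$ or $\bv=\by$, the profile $z$ is an NE if and only if $\Phi(z,s)\le0$ for all $s\in\SH$.

\begin{lemma}\label{lem:gain}
The gain satisfies i) $\Phi(z,s)=-\Phi(s,z)$; ii) $\Phi$ is concave in $s$ and convex in $z$; iii) $\Phi(\cdot,s)$ is continuous on $\SH$ whenever $s$ is positive.
\end{lemma}

These three properties are all that existence requires. By compactness and concavity, it will be enough to handle finitely many positive deviations.

\begin{lemma}\label{lem:finite}
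For any positive profiles $s_1,\dots,s_m\in\SH$, there is a $z\in\SH$ with $\Phi(z,s_k)\le0$ for all $k$.
\end{lemma}

The idea is to average the profitable deviations, each weighted by its gain. A small step toward this average lowers the sum of the squared positive gains. At a minimizer of that sum, therefore, no profitable deviation is left.

\subsection{Uniqueness of NE}

Antisymmetry shows that a player's strategies in two NEs are best responses to the same allocation of his opponent. It remains to see when best responses can tie.

\begin{lemma}\label{lem:best}
Fix the opponent's allocation. If a player has a positive price or at least one responsive share, then he has at most one best response.
\end{lemma}

\section{{\bf Influence of Free Resources}}
\label{sec:free}

In this section, we decide when the two exceptional cases arise. Nothing here is used in the proof of Theorem \ref{thm:main}.

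\noindent\textbf{Example 1:} Let $N=2$, $(w_1,w_2)=(2,1)$, $c=1$, $\hat c=0$ and $Y_\SD=4$. Take $f(t)=g(t)=1-e^{-t}$ in the product form, or $f(t)=g(t)=t$ in the proportion form. For both $\by=(2,2)$ and $\by=(3,1)$ we have $w_ip(x_i,y_i)\le x_i$, so $\bx=\bo$ is a best response. The defender then loses nothing and pays nothing. This gives two NEs, and both exhaust the defender's budget.

In the example, the defender has more than enough resources to deter every attack. Let $f'(0),g'(0)\in(0,\infty]$ be the right derivatives at zero, which exist by concavity. The \emph{deterrence level} $d_i$ is the least $t\ge0$ such that
\begin{align*}
w_if'(0)(1-g(t))&\le c &&\text{(product form)},\\
w_if'(0)&\le c\,g(t) &&\text{(proportion form)}.
\end{align*}
For the proportion form, let $e_i$ likewise be the least $t\ge0$ with $w_ig'(0)\le\hat c f(t)$. A level is $\infty$ if no such $t$ exists.

\begin{theorem}\label{thm:free}
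The game $\mathbf G$ has more than one NE if and only if
\begin{itemize}
\item[i)] $\hat c=0$ and $\sum_i d_i<Y_\SD$; or
\item[ii)] the model is the proportion form, $c=0$ and $\sum_i e_i<X_\SA$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 2:} Uniqueness thus fails for a single reason. A player whose resources are free drives his opponent out of the game, and has a surplus that he may place anywhere.

\section{{\bf Related Work}}
\label{sec:related}

The game and the assertion of a unique NE are due to Xu and Lui \cite{xului}. The proportion-form model is also a two-player contest with several battles. J.~Xu, Zenou and Zhou \cite{xzz} study far more general conflict networks. They prove existence, and use variational inequalities to obtain uniqueness under strongly monotone costs. A general tool for existence in games with discontinuous utilities is Reny's theorem \cite{reny}. Our argument is limited to the game at hand, but needs none of this theory.

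The function \eqref{eq:gain} goes back to Nikaid\^o and Isoda \cite{nikaidoisoda}. Its antisymmetry reflects that $\mathbf G$ is strategically zero-sum, a notion studied by Moulin and Vial \cite{moulin}. Hwang and Rey-Bellet \cite{hwang} observe that contests are equivalent to zero-sum games, and use the maximal gain to study uniqueness. Sandomirskiy and Wincelberg \cite{sandomirskiy} show that a strict NE of a two-player contest is its only coarse correlated equilibrium. Ghosh \cite{ghosh} notes that a socially concave game with unique best responses has only one equilibrium. Our uniqueness step belongs to this line of work: it is the familiar interchangeability of saddle points.

The closest sources for our existence step are Brown and von Neumann \cite{brown}, who used the sum of squared positive gains to solve symmetric matrix games, and Nikaid\^o \cite{nikaido}, who developed their idea into a method of proof for the minimax theorem. Lemma \ref{lem:finite} is this method, and we claim no novelty for it. Recovering a boundary inequality from interior ones is likewise standard in convex analysis \cite{rockafellar}. Our observation is that the method needs continuity only against the tested deviations, and that testing positive deviations suffices. For this reason the discontinuous model costs no more work than the continuous one.

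\section{{\bf Conclusion}}
\label{sec:conclusion}

In this work, we have given a self-contained proof of the equilibrium theorem for the multi-dimensional security game. For the strictly concave product-form model and the concave proportion-form model, i) an NE always exists; ii) it is unique when the prices are both positive or both zero; iii) with exactly one zero price, it is unique unless the deterrence condition of Theorem \ref{thm:free} holds. One antisymmetric function takes the place of Rosen's theorems and of both second-derivative computations.

\section*{{\bf Supplement: Proofs of Lemmas and Theorems}}

\subsection*{Proof of Lemma \ref{lem:gain}}

\noindent\textbf{Proof:} The terms $p(x_i,y_i)$ cancel in \eqref{eq:gain}, leaving
\begin{align*}
\Phi(z,s)={}&\sum\nolimits_i w_i\big[p(u_i,y_i)-p(x_i,v_i)\big]\\
&+c\sum\nolimits_i(x_i-u_i)+\hat c\sum\nolimits_i(y_i-v_i).
\end{align*}
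Exchanging $z$ and $s$ changes the sign, which is i). Each utility is concave in its owner's allocation, so \eqref{eq:gain} is concave in $s$. By i), it is convex in $z$. If all $u_i,v_i>0$, the formula above never evaluates $p$ at $(0,0)$, its only possible discontinuity. This gives iii). \done

\subsection*{Proof of Lemma \ref{lem:finite}}

\noindent\textbf{Proof:} Write $r_+=\max(r,0)$. The function
\[
F(z)=\sum\nolimits_k\big(\Phi(z,s_k)_+\big)^2
\]
is continuous on the compact set $\SH$. Let $z$ minimize it, and put $a_k=\Phi(z,s_k)_+$. Suppose that the vector $a$ is not zero, and set
\[
\bar s=\frac{\sum_k a_ks_k}{\sum_k a_k}\in\SH,\qquad b_k=\Phi(\bar s,s_k).
\]
Concavity in the second argument gives
\[
a\cdot b\le\Big(\sum\nolimits_k a_k\Big)\Phi(\bar s,\bar s)=0.
\]
For $0<t<1$ let $z_t=(1-t)z+t\bar s$. Convexity in the first argument gives $\Phi(z_t,s_k)\le(1-t)a_k+tb_k$. Since $r\le q$ implies $(r_+)^2\le q^2$, we obtain, in the Euclidean norm,
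\[
F(z_t)\le\|(1-t)a+tb\|^2\le(1-t)^2\|a\|^2+t^2\|b\|^2.
\]
For small $t$ the right side is less than $\|a\|^2=F(z)$, a contradiction. Hence $a=0$. \done

\subsection*{Proof of Lemma \ref{lem:best}}

\noindent\textbf{Proof:} A best response spends nothing on a target whose share is flat. Otherwise the player could withdraw half of that amount without changing the share. He would then gain by keeping it, if his price is positive, or by moving it to a target with a responsive share. On the convex set of feasible allocations that spend nothing on flat shares, his utility is strictly concave. It therefore has at most one maximizer. \done

\subsection*{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Proof:} \textit{Existence.} For positive $s$, the sets $\{z\in\SH:\Phi(z,s)\le0\}$ are closed by Lemma \ref{lem:gain}, and any finitely many of them intersect by Lemma \ref{lem:finite}. By compactness they have a common point $z^*$.

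Now let $s\in\SH$ be arbitrary, and fix a positive $s^\circ\in\SH$. For $0<t<1$ the profile $(1-t)s+ts^\circ$ is positive, so
\begin{align*}
0&\ge\Phi\big(z^*,(1-t)s+ts^\circ\big)\\
&\ge(1-t)\Phi(z^*,s)+t\,\Phi(z^*,s^\circ).
\end{align*}
Letting $t\to0$ yields $\Phi(z^*,s)\le0$. Thus $z^*$ is an NE.

\textit{Uniqueness.} Let $z=(\bx,\by)$ and $z'=(\bx',\by')$ be NEs. By \eqref{eq:gain}, $\Phi(z,z')+\Phi(z',z)$ is a sum of four unilateral gains, none of them positive. The sum is zero by antisymmetry, so all four vanish. Hence $\bx$ and $\bx'$ are best responses to each of $\by$ and $\by'$, and vice versa.

If $\by\ne\by'$, Lemma \ref{lem:best} forces $\hat c=0$ and makes all the defender's shares flat against both $\bx$ and $\bx'$. This means $\bx=\bx'=\bo$. One of $\by,\by'$ is non-zero, and against it the attacker has a responsive share but spends nothing. So $c>0$, and we are in case i).

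If $\bx\ne\bx'$, Lemma \ref{lem:best} forces $c=0$ and makes all the attacker's shares flat. So the model is the proportion form and $\by=\by'=\bo$. The same reasoning gives $\hat c>0$, and we are in case ii). \done

\subsection*{Proof of Theorem \ref{thm:free}}

\noindent\textbf{Proof:} Let $\hat c=0$. We claim that a feasible profile $(\bo,\by)$ is an NE if and only if $y_i\ge d_i$ for all $i$.

Suppose first that the model is the proportion form and some $y_i=0$. Then $y_i<d_i$, because $g(0)=0$. Also $(\bo,\by)$ is not an NE. Indeed, if $\theta<1$, the attacker gains $w_i(1-\theta)-c\varepsilon>0$ by spending a small $\varepsilon$ on $B_i$. If $\theta=1$, the defender gains by switching to any allocation with positive coordinates, which removes his loss at no cost.

In every other case $U_\SD(\bo,\by)=0$, the largest possible value. The attacker's utility is a sum of concave functions of the single coordinates $x_i$. Their right derivatives at $0$ are
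\[
w_if'(0)(1-g(y_i))-c\quad\text{or}\quad\frac{w_if'(0)}{g(y_i)}-c,
\]
according to the model. So $\bo$ is a best response exactly when none of these is positive, that is, when $y_i\ge d_i$ for all $i$. This proves the claim.

More than one feasible $\by$ satisfies these inequalities if and only if $\sum_i d_i<Y_\SD$. Up to additive constants in the utilities, the proportion-form model is symmetric under exchanging the players, with $\theta$ replaced by $1-\theta$. Hence, for $c=0$, it has more than one NE of the form $(\bx,\bo)$ if and only if $\sum_i e_i<X_\SA$. By Theorem \ref{thm:main}, two distinct NEs cannot arise in any other way. \done

\end{document}
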